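# Verification cost of incentive mechanisms for the listing item task in crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

In a listing item task, a worker names all the correct answers to a question. Wang and Dang gave a mechanism for this task that is incentive-compatible, satisfies the no free lunch criterion, and respects a fixed budget. It needs complete gold standard lists. We determine how little verification supports the same three guarantees when the requester can only check submitted items and does not know how many correct answers exist. As in their analysis, beliefs are independent and coarse with threshold $\lambda$, lists may have any length, and the expected reward depends only on the numbers of correct and submitted items.

We prove that every such mechanism makes at least $(1-o(1))\ln\ln M/\delta(\lambda)$ checks in the worst case on lists of length at most $M$, and we construct a mechanism that matches this bound asymptotically. The constant is $\delta(\lambda)=\ln\frac{1+\sqrt\lambda}{1-\sqrt\lambda}$ for $\lambda\ge 1/4$, and $\delta(\lambda)\sim\pi^2\lambda/2$ as $\lambda\to0$. Every mechanism attaining it sometimes pays more because a check failed. If the reward may depend on the order of the list, one check suffices.

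**Keywords:** Crowdsourcing; Incentive mechanism; Listing item task; Verification; Lower bound

## 1. Introduction

Many crowdsourcing questions, such as "Which species live in this lake?", have no candidate options and an unknown number of correct answers. Wang and Dang [13] call them *listing item tasks*. They proposed the reward

$$
\alpha\,\frac{\lambda N_c/N_w+(1-\lambda)N_c}{\lambda+(1-\lambda)N_g}, \tag{1}
$$

where the worker submits $N_w$ items on the gold standard questions, $N_c$ of them are correct, and $N_g$ correct answers exist. Their mechanism has three guarantees: truthful listing is strictly optimal, an entirely wrong list earns nothing, and no reward exceeds the budget $\alpha$.

However, Eq. (1) makes two demands on the requester:

1) She must know $N_g$, since it is the denominator that keeps the reward within the budget. This requires enumerating all correct answers, which can be much harder than checking one proposed answer.

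2) She must judge all $N_w$ items. Since Eq. (1) is linear in $N_c$, one random check reproduces it in expectation. But the resulting payment exceeds $\alpha$ whenever the check succeeds and $N_w>N_g$.

Wang and Dang left the optimality of their mechanism open. We study this question in terms of verification: how far can the two demands be reduced while all three guarantees are kept? The first demand can be removed entirely. The number of checks can be made doubly logarithmic in the length of the list, and no smaller.

The contributions of this paper are as follows. The first three assume independent coarse beliefs, expected rewards of the form $f(N_c,N_w)$, and a single mechanism serving lists of all lengths.

- We prove a worst-case lower bound of $(1-o(1))\ln\ln M/\delta(\lambda)$ checks on lists of length at most $M$. It holds for randomized and adaptive checking.
- We construct a mechanism that attains this bound asymptotically for every $\lambda\in(0,1)$.
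- We evaluate $\delta(\lambda)$ exactly for $\lambda\ge1/4$ and asymptotically as $\lambda\to0$. We also find the optimal constant for mechanisms that never reward a mistake, and show that it is strictly worse.
- We show that one check suffices if workers rank their items.

Section 2 gives the background, and Section 3 states the model and the results. Sections 4 and 5 prove the lower and upper bounds. Section 6 discusses related work, and Section 7 concludes. The appendix contains the proofs about polynomials.

## 2. Background

### 2.1. Coarse belief assumption

Fix $\lambda\in(0,1)$. There are infinitely many possible items. Following [10,13], the worker believes that item $i$ is correct with probability $p_i\in\{0\}\cup(\lambda,1]$. As in Eq. (4) of [13], these events are independent. The *support* $\{i:p_i>0\}$ is finite and nonempty, and its size is not bounded in advance.

### 2.2. Incentive mechanism

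The worker submits a finite list of distinct items. We use the two criteria of [13].

**Definition 1. Incentive Compatibility.** For every belief as above, the support is the unique list that maximizes the worker's expected reward.

**Definition 2. No Free Lunch Criterion.** A list containing no correct item receives reward zero.

We call a mechanism *valid* if it meets both criteria and all its payments lie in $[0,\alpha]$.

### 2.3. Polynomials with bounded coefficients

A polynomial of degree at most $k$ can be written as

$$
g(p)=\sum_{j=0}^k b_j\binom kj p^j(1-p)^{k-j}.
$$

We call the $b_j$ its *coefficients of order $k$*, and we put $\|g\|=\max_{\lambda\le p\le1}|g(p)|$. We use three classical inequalities [3].

- **Chebyshev.** If $g$ is real and $g(0)=1$, then $\|g\|\ge1/\cosh(k\delta_0)\ge e^{-k\delta_0}$, where $\delta_0=\ln\frac{1+\sqrt\lambda}{1-\sqrt\lambda}$.
- **Bernstein.** If $z\in\mathbb C$ is within distance $r\le1$ of $[\lambda,1]$, then $|g(z)|\le e^{Ck\sqrt r}\|g\|$, where $C$ depends only on $\lambda$.
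- **Markov.** On an interval of length $\ell$, we have $\max|g'|\le(2k^2/\ell)\max|g|$.

Call $g$ *admissible of order $k$* if $b_0=1$ and all $b_j\in[-1,1]$. Let $\rho_k$ be the least value of $\|g\|$ among these polynomials.

The coefficients of a product are weighted averages of products of coefficients. Hence a product of admissible polynomials is admissible, and $\rho_{k+l}\le\rho_k\rho_l$. By Fekete's lemma, the limit

$$
\delta=\delta(\lambda)=\lim_{k\to\infty}\frac1k\ln\frac1{\rho_k} \tag{2}
$$

exists, and $\rho_k\ge e^{-\delta k}$ for every $k$. The admissible polynomial $1-2p/(1+\lambda)$ and Chebyshev's inequality give

$$
\ln\frac{1+\lambda}{1-\lambda}\le\delta\le\delta_0. \tag{3}
$$

Somewhat larger coefficients do not change this exponent.

**Lemma 1.** *For every $\eta>0$ there is $\epsilon>0$ such that the following holds for all large $k$. If a complex polynomial has coefficients of order $k$ with $b_0=1$ and $|b_j|\le e^{\epsilon k}$, then $\|g\|\ge e^{-(\delta+\eta)k}$.*

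The proof is in the appendix.

## 3. Method description

### 3.1. Listing item task without gold standard answers

We consider one question. Section 5.4 extends the bounds to several.

A *check* reveals whether one submitted item is correct. A mechanism sees the list, makes checks, and pays the worker. It may be randomized and adaptive. It has no other information about the correct answers, and in particular it does not know $N_g$. Let $K(M)$ be the largest number of distinct items that it ever checks on a list of length at most $M$.

We write $c=N_c$ and $w=N_w$, and distinguish two properties.

- A mechanism is *count-based* if its reward, averaged over its own random choices, is a function $f(c,w)$. This is the form of reward analyzed in [13].
- A mechanism is *monotone* if, whatever its random choices, no list earns more than it would have earned had all its items been correct.

### 3.2. Incentive mechanism with the fewest checks

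We begin with the lower bound.

**Theorem 1.** *Under the beliefs of Section 2.1, every valid count-based mechanism satisfies*

$$
K(M)\ge(1-o(1))\frac{\ln\ln M}{\delta(\lambda)}\qquad(M\to\infty).
$$

*If the mechanism is also monotone, the bound holds with $\ln\frac1{1-\lambda}$ in place of $\delta(\lambda)$.*

To match this bound, put $\kappa=\lambda/2$ and

$$
\psi(x)=1-\frac1{\ln\ln(x+e^e)}\qquad(x\ge0).
$$

This function is strictly increasing and concave, with $\psi(0)=0$ and $\psi<1$.

For $n\ge2$, let $m\ge1$ be least such that $\rho_m^2\le1/(n\ln^5n)$. Put $k_n=2m$, and let $\chi_n$ be the square of a polynomial attaining $\rho_m$. Then

$$
\chi_n\text{ is admissible of order }k_n,\qquad \chi_n\ge0\text{ on }[0,1],\qquad \|\chi_n\|\le\frac1{n\ln^5n},\qquad k_n=\Theta(\ln n). \tag{4}
$$

Denote its coefficients by $b_{n,j}$. The mechanism has one further parameter, a large integer $n_0$.

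> **Algorithm 1** Incentive mechanism without gold standard answers.
>
> **Input:** a list of $w\ge1$ items (the empty list earns zero)
>
> **Output:** the worker's reward
>
> 1. Round $\ln w$ up or down at random to an integer $n$ with mean $\ln w$.
> 2. If $n<n_0$, check every item and **return** $\frac\alpha2\psi(cw^{-\kappa})$.
> 3. Otherwise, draw $k=k_n$ items uniformly with replacement and check them. Let $J$ be the number of correct draws, and put $W=w^{1-\kappa}$.
> 4. **Return**
> $$\frac\alpha2\left[\psi\Big(W\frac{J+1}{k+1}\Big)-b_{n,J}\,\psi\Big(\frac W{k+1}\Big)\right]. \tag{5}$$

The first term of Eq. (5) estimates the reward of line 2 from the sample. The second term cancels the payment when every check fails. Its mean is negligible for a truthful worker with a long list.

**Theorem 2.** *Under the beliefs of Section 2.1, if $n_0$ is sufficiently large in terms of $\lambda$, then Algorithm 1 is valid and count-based, and*

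$$
K(M)\le(1+o(1))\frac{\ln\ln M}{\delta(\lambda)}.
$$

*A monotone variant has the same properties with $\ln\frac1{1-\lambda}$ in place of $\delta(\lambda)$.*

The required $n_0$ is very large. Algorithm 1 shows that Theorem 1 is sharp, and we do not propose it for practical list lengths.

### 3.3. Value of the constant

**Theorem 3.** *If $\lambda\ge1/4$, then $\delta(\lambda)=\ln\frac{1+\sqrt\lambda}{1-\sqrt\lambda}$. For every $\lambda\in(0,1)$, with $Y=\pi\arcsin\sqrt\lambda$,*

$$
\frac Y2\tanh Y\le\delta(\lambda)\le\frac{\pi^2}2\cdot\frac\lambda{1-\lambda}.
$$

*In particular, $\delta(\lambda)\sim\pi^2\lambda/2$ as $\lambda\to0$.*

The proof is in the appendix.

By Eq. (3), $\delta>\ln\frac1{1-\lambda}$. Thus no count-based mechanism with the optimal constant is monotone. Monotonicity multiplies the number of checks by a factor that tends to $\pi^2/2$ as $\lambda\to0$.

For example, take $\lambda=0.3$, the value used in the experiments of [13]. The optimal number of checks is asymptotically about $0.81\ln\ln M$, compared with $2.80\ln\ln M$ for monotone mechanisms.

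The source of the saving is visible with two checks. Let $p$ be the fraction of correct items. Paying $0,1,1$ for $J=0,1,2$ gives the mean $1-(1-p)^2$, which deviates from $1$ by up to $0.49$ on $[0.3,1]$. Paying about $0,\,1.54,\,0.71$ gives the mean $1-(1-2p/1.3)^2$, which deviates by at most $0.29$. Section 4 shows that incentive compatibility forces this deviation to be small.

### 3.4. Ranked lists

Theorem 1 fails without the count-based assumption.

**Theorem 4.** *Suppose that the list is ordered. Put $a_i=\frac1{i(i+1)}$ and $Z_w=\sum_{i\le w}a_i=\frac w{w+1}$. Check position $i$ with probability $a_i/Z_w$, and pay $\alpha Z_w^{1-\lambda}$ if that item is correct and zero otherwise. This mechanism pays at most $\alpha$ and satisfies the no free lunch criterion. Under coarse beliefs, independent or not, the optimal reports are exactly the listings of the support in nonincreasing order of confidence.*

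**Proof.** Only the last claim needs proof. Sort the beliefs so that $p_1\ge\dots\ge p_m>\lambda$ and $p_i=0$ for $i>m$. The weights $a_i$ are positive and strictly decreasing. Hence the best lists of length $w$ are those whose confidences are $p_1,\dots,p_w$ in this order. They earn $\alpha A_wZ_w^{-\lambda}>0$, where $A_w=\sum_{i\le w}a_ip_i\le Z_w$. For $1\le w<m$,

$$
\frac{A_{w+1}}{A_w}>1+\lambda\frac{a_{w+1}}{Z_w}\ge\Big(\frac{Z_{w+1}}{Z_w}\Big)^\lambda .
$$

For $w\ge m$, $A_w$ is constant and $Z_w$ is strictly increasing. So $m$ is the unique best length. □

## 4. Proof for the lower bound

The idea is as follows. Under a fixed budget, there is a long range of lengths over which the reward for a fully correct list barely grows. A worker must still be willing to extend his list across this range using doubtful items. So the reward at the end of the range is almost constant for precisions in $[\lambda,1]$, although it vanishes at precision zero. This requires a polynomial of high degree.

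**Proof of Theorem 1.** Put $v_w=f(w,w)$. A worker who is sure of exactly $w$ items could omit some of them, or replace some by items of confidence zero. Incentive compatibility therefore gives

$$
0<v_1<v_2<\dots\le\alpha,\qquad f(c,w)\le v_w. \tag{6}
$$

Let $B=\alpha/v_1$. Take $M$ large and write $K=K(M)$. We may assume $K<\ln M$, since otherwise there is nothing to prove.

(1) *A range with little growth.*

Put $D=\lceil\ln^2M\rceil$ and $I=\lfloor\ln M/\ln D\rfloor$. By Eq. (6), there is $i\in\{1,\dots,I\}$ such that $s=D^{i-1}$ and $w=D^i$ satisfy

$$
v_w-v_s\le\alpha/I.
$$

Note that $K<w\le M$.

(2) *The expected reward is a polynomial.*

Fix a list of $w$ items. Let $V(p)$ be its expected reward when each item is independently correct with probability $p$.

Once its random choices are fixed, the mechanism is a decision tree. By adding unused checks, we may assume that every branch checks exactly $K$ distinct items. A branch with $j$ successes is reached with probability $p^j(1-p)^{K-j}$, and there are $\binom Kj$ such branches. Therefore

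$$
V(p)=\sum_{j=0}^K y_j\binom Kjp^j(1-p)^{K-j},
$$

where $y_j\in[0,\alpha]$ is the payment averaged over these branches and over the random choices. The no free lunch criterion gives $y_0=0$.

(3) *The polynomial is almost constant on $[\lambda,1]$.*

Eq. (6) gives $V(p)\le v_w$. For the other direction, consider a worker who is sure of $s$ items and has confidence $p>\lambda$ in $w-s$ others. He earns $v_s$ by listing only the sure items, so his expected reward for the whole list exceeds $v_s$.

Since the mechanism is count-based, we can compute that reward as follows. Start from the experiment in step (2), and force an independent, uniformly random set of $s$ items to be correct. The run changes only if the original run checks one of these items, which has probability at most $Ks/w=K/D$. Hence $V(p)\ge v_s-\alpha K/D$. By continuity this also holds at $p=\lambda$.

(4) *The degree is large.*

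Let $g=1-V/v_w$. Its coefficients $b_j=1-y_j/v_w$ satisfy $b_0=1$ and $|b_j|\le B$. Steps (1) and (3) give

$$
\|g\|\le B\Big(\frac1I+\frac KD\Big)=O\Big(B\,\frac{\ln\ln M}{\ln M}\Big). \tag{7}
$$

By Chebyshev's inequality, $K\to\infty$. For each $\eta>0$ and all large $M$, Lemma 1 then gives $\|g\|\ge e^{-(\delta+\eta)K}$. Thus

$$
(\delta+\eta)K\ge\ln\ln M-\ln\ln\ln M-O(1),
$$

which proves the first claim.

If the mechanism is monotone, then $y_j\le v_w$, so every $b_j\ge0$. It follows that $g(\lambda)\ge(1-\lambda)^K$, and Eq. (7) gives the second claim. □

The proof uses only supports and lists of size at most $M$. It therefore also applies to mechanisms designed separately for each known limit $M$, provided that a list consisting of one correct item earns at least a fixed fraction of the budget.

## 5. Proof for the incentive mechanism

In this section we prove Theorem 2. We scale the budget so that $\alpha=2$. The proof of validity uses no properties of $\chi_n$ other than those in Eq. (4).

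### 5.1. Expected reward

We use the coordinates $P=c/w$ and $t=\ln w$, so that $W=e^{(1-\kappa)t}$. Line 1 selects $n$ with probability $\tau_n(t)=\max\{0,1-|t-n|\}$. Define

$$
F(P,t)=\psi(PW),\qquad S_n(P,t)=\mathbb E\,\psi\Big(W\frac{J+1}{k_n+1}\Big),\quad J\sim\mathrm{Bin}(k_n,P).
$$

Algorithm 1 is count-based, with expected reward $f=F+R-Q$, where

$$
R=\sum_{n\ge n_0}\tau_n(t)(S_n-F),\qquad Q=\sum_{n\ge n_0}\tau_n(t)\,\psi\Big(\frac W{k_n+1}\Big)\chi_n(P)\ge0.
$$

In particular, $f=F$ when $t\le n_0-1$. Put

$$
L=10^{1/\kappa},\qquad\sigma=\frac1{t\ln^2t},\qquad d=\frac1{\ln^2t}.
$$

All asymptotic estimates below are for $t\to\infty$ with $\lambda$ fixed. They are uniform in $n_0$ and in the worker's beliefs. With $y=x+e^e$, we have $\psi'(x)=1/(y\ln y\,(\ln\ln y)^2)$. Consequently,

$$
x\psi'(x)=(1+o(1))\frac\sigma{1-\kappa}\qquad\text{whenever }\ln x=(1-\kappa)t+O(\ln t). \tag{8}
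$$

**Lemma 2.**

(i) *On $[\lambda/(2L),1]\times[t,t+\ln L]$, the absolute value and the Lipschitz constant of $R$ are both $o(\sigma)$.*

(ii) *On $[\lambda-2d,1]\times[t,t+\ln L]$, we have $Q=o(\sigma d)$, and the Lipschitz constant of $Q$ is $o(\sigma)$.*

(iii) *If $n_0$ is large, then $f(c,w)\le\psi(5cw^{-\kappa})$ for all $w\ge1$ and $0\le c\le w$.*

**Proof.** In (i) and (ii), only the $O(1)$ indices $n=t+O(1)$ contribute. For these, $k=k_n=\Theta(\ln t)$.

(i) By Eq. (8), both $\partial_tS_n$ and $\partial_tF$ equal $(1+o(1))\sigma$, and $\partial_PF=(1+o(1))\sigma/((1-\kappa)P)$. With $J'\sim\mathrm{Bin}(k-1,P)$,

$$
\partial_PS_n=k\,\mathbb E\Big[\psi\Big(W\frac{J'+2}{k+1}\Big)-\psi\Big(W\frac{J'+1}{k+1}\Big)\Big]
=(1+o(1))\frac\sigma{1-\kappa}\,\mathbb E\Big[k\ln\frac{J'+2}{J'+1}\Big].
$$

The last expectation is $(1+o(1))/P$, because

$$
\frac k{kP+2}\le\mathbb E\frac k{J'+2}\le\mathbb E\Big[k\ln\frac{J'+2}{J'+1}\Big]\le\mathbb E\frac k{J'+1}=\frac{1-(1-P)^k}P.
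$$

So both partial derivatives of $S_n-F$ are $o(\sigma)$. Since $S_n=F$ at $P=1$, also $S_n-F=o(\sigma)$. The claim follows because $\tau_n$ is 1-Lipschitz.

(ii) Eq. (4) gives $\|\chi_n\|=O(\sigma/\ln^3t)$. Since $k\sqrt d=O(1)$, Bernstein's inequality extends this bound to $[\lambda-2d,1]$. Markov's inequality then gives $|\chi_n'|=O(\sigma/\ln t)$ on that interval. The factor multiplying $\chi_n$ in $Q$ is at most $1$, and it is 2-Lipschitz in $t$ because $x\psi'(x)\le1$.

(iii) It suffices to bound the mean payment for each $n$. The bound is clear for line 2. For line 4, put $k=k_n$ and consider two cases.

If $kP\ge1/4$, then $\chi_n\ge0$ and Jensen's inequality bound the mean by $\psi\big(W\frac{kP+1}{k+1}\big)\le\psi(5PW)$.

If $kP<1/4$, the mean is at most $2kP$, since Eq. (5) is at most $2$ and vanishes at $J=0$. For large $n_0$ we have $\psi(W/k)\ge1/2$. Concavity then gives $\psi(5PW)\ge\psi(4PW)\ge4kP\,\psi(W/k)\ge2kP$. □

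### 5.2. Proof for incentive compatibility

Consider a list of $w$ items from the support, and let $X$ be the number of correct ones. We prove two statements.

**(A)** Adding another item of the support strictly increases the expected reward.

**(B)** If $w\ge1$, adding any positive number of items of confidence zero strictly decreases the expected reward.

These imply incentive compatibility. A list that meets the support is improved by deleting its items of confidence zero and then adding the missing items of the support. A list that misses the support earns zero, as the empty list does.

For large $w$, call $X$ *typical* if $X/w\ge\lambda-d$. By Hoeffding's inequality, $X$ is atypical with probability at most $e^{-2d^2w}=o(\sigma/w)$. Rewards are bounded, so atypical outcomes contribute only $o(\sigma/w)$ to any comparison below.

**Proof of (A).** Let the new item have confidence $p>\lambda$. If $w=0$, the gain is $p\psi(1)>0$.

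Suppose that $w\ge1$, and first consider the reward $F$. Condition on $X=c$, and put $h=(w+1)^{-\kappa}\le1$ and $x=ch$. Since $e^e>15$, the formula for $\psi'$ gives

$$
\psi'(x+1)\ge(15/16)^4\psi'(x)\ge\tfrac34\psi'(x).
$$

Also, $x((1+1/w)^\kappa-1)\le\kappa h$, because $c\le w$. By concavity, the gain under $F$ is

$$
p\,[\psi(x+h)-\psi(x)]-[\psi(x(1+1/w)^\kappa)-\psi(x)]\ge\Big(\frac{3\lambda}4-\kappa\Big)h\psi'(x)\ge\frac\lambda4h\psi'(wh). \tag{9}
$$

This is positive, which settles the case $\ln(w+1)\le n_0-1$.

Otherwise $w$ is large, and the right side of Eq. (9) is $\Omega(\sigma/w)$ by Eq. (8). For typical $X$, the three points $(P,t)$ in the comparison lie in both rectangles of Lemma 2, at mutual distance $O(1/w)$. So $R-Q$ alters the gain by only $o(\sigma/w)$. The expected gain is therefore positive when $n_0$ is large. □

**Proof of (B).** Let the new length be $w'>w$. The number of correct items is still $X$. Put $x=Xw^{-\kappa}$. By Lemma 2(iii) and the choice of $L$,

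$$
f(X,w')\le\psi(x/2)\qquad\text{if }w'>Lw. \tag{10}
$$

There are three situations. In the last two, $w$ is large because $n_0$ is large.

(1) *The situation $\ln(Lw)\le n_0-1$.*

Here $f(X,w)=\psi(x)$. If $w'\le Lw$, then $f(X,w')=\psi(Xw'^{-\kappa})$, and otherwise Eq. (10) applies. In both cases the reward strictly decreases when $X\ge1$, which has positive probability. It remains zero when $X=0$.

(2) *The situation $\ln(Lw)>n_0-1$ and $w'>Lw$.*

For typical $X$, Lemma 2 and Eqs. (8) and (10) give

$$
f(X,w)-f(X,w')\ge\psi(x)-\psi(x/2)-o(\sigma)=\Omega(\sigma).
$$

(3) *The situation $\ln(Lw)>n_0-1$ and $w'\le Lw$.*

Put $\Delta=\ln(w'/w)\ge1/(2w)$. For typical $X$, let $P=X/w$ and $P'=X/w'$. Then $P'\ge\lambda/(2L)$ and $0\le P-P'\le\Delta$.

By Eq. (8), $F$ decreases by $\psi(x)-\psi(xe^{-\kappa\Delta})=\Omega(\sigma\Delta)$. By Lemma 2(i), $R$ changes by $o(\sigma\Delta)$. Moreover,

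$$
Q(P,t)-Q(P',t+\Delta)\le o(\sigma\Delta).
$$

If $P'\ge\lambda-2d$, this is the Lipschitz bound of Lemma 2(ii). Otherwise $\Delta\ge P-P'\ge d$, and it follows from $Q(P,t)=o(\sigma d)$ and $Q\ge0$. Hence $f$ decreases by $\Omega(\sigma\Delta)$, which is $\Omega(\sigma/w)$.

In situations (2) and (3), the decrease on typical outcomes outweighs the $o(\sigma/w)$ contribution of atypical ones. □

### 5.3. Proof for no free lunch criterion, budget, and number of checks

If no item is correct, line 2 pays $\psi(0)=0$, and line 4 pays zero because $J=0$ and $b_{n,0}=1$. Since $|b_{n,J}|\le1$ and $\psi$ is increasing with values in $[0,1)$, every payment lies in $[0,\alpha]$. So Algorithm 1 is valid.

Line 2 makes at most $e^{n_0}$ checks, which is a constant. Line 3 makes at most $k_n$ checks, with $n\le\ln M+1$. By Eq. (2), $k_n=(1+o(1))\ln n/\delta$, which gives the stated bound on $K(M)$.

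For the monotone variant, take $\chi_n(p)=(1-p)^{k_n}$, where $k_n\ge1$ is least such that $(1-\lambda)^{k_n}\le1/(n\ln^5n)$. Eq. (4) still holds, so the mechanism is valid. Now $b_{n,j}=0$ for $j\ge1$, so the payment increases with $J$. Finally, $k_n=(1+o(1))\ln n/\ln\frac1{1-\lambda}$. This proves Theorem 2. □

### 5.4. Several questions

As in [13], the requester may select $G$ of $N$ questions at random and apply the mechanism to the pooled answers. Fix $N$ and $G$, and assume that the worker's support is nonempty on each question.

Algorithm 1 remains incentive-compatible. For every selection, truthfulness is uniquely optimal on the selected questions, and each question is selected with positive probability.

Theorem 1 also remains true. In its proof, give the worker the same pattern of beliefs on every question, and let him deviate on all questions together. Use the lengths $GD^i\le M$ and put $B=\alpha/v_G$. The inequality $V(p)\le v_w$ follows by letting a sure worker replace each item, independently with probability $1-p$, by a wrong one. The remaining steps are unchanged.

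## 6. Related work

The closest work is that of Wang and Dang [13], from which we take the task, the belief model, and the two criteria. The no free lunch axiom is due to Shah and Zhou [9]. Shah, Zhou and Peres [10] introduced coarse beliefs for eliciting a support, and found the mechanism that pays least to a worker who selects every option. All three papers assume known gold standard answers, and the last two treat a fixed finite set of options. To our knowledge, the number of checks needed for listing item tasks has not been studied before.

Verification has been treated as a scarce resource in other settings. Ben-Porath, Dekel and Lipman [2] studied allocation with costly verification. Fotakis, Tzamos and Zampetakis [4] proved logarithmic verification bounds for truthful welfare maximization. Meir, Wagner and Ben-Porat [6] characterized a tradeoff between audits and bias for self-reported competence. In these settings the principal chooses which agents to audit, whereas we count checks within one report of unbounded length.

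Paying on the basis of one random sample, as in Theorem 4, is familiar from the rational proofs of Azar and Micali [1]. Position weights are standard in information retrieval [5].

Our polynomial methods have precedents in statistics. Wu and Yang [14] used Chebyshev polynomials to correct the bias of the indicator that a symbol has been observed, under a lower bound on nonzero probabilities. The second term of Eq. (5) adapts their idea. Vinayak et al. [12] bounded the Bernstein coefficients of Chebyshev polynomials. Moitra and Saks [7] and Polyanskiy, Suresh and Wu [8] used complex analysis to study estimators with bounded coefficients. What we add is the reduction from incentive compatibility to such a problem, the exactly truthful mechanism, and the evaluation of the constant in Theorem 3.

## 7. Conclusions and future work

The three guarantees of Wang and Dang can be kept without gold standard lists. For count-based rewards and independent coarse beliefs, the optimal worst-case number of checks is $(1+o(1))\ln\ln M/\delta(\lambda)$. For ranked lists, one check suffices.

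Three questions remain. For $\lambda<1/4$, we have characterized $\delta(\lambda)$ by Eq. (2) and bounded it, but we have no closed form. We have not determined the least *expected* number of checks on truthful workers. Finally, the lower bound extends immediately to correlated beliefs, which include independent ones, but our proof of Theorem 2 uses independence.

## Appendix

For a polynomial $g$ with coefficients $b_j$ of order $k$, write

$$
\Phi(x,y)=\sum_jb_j\binom kjx^jy^{k-j}=(x+y)^k\,g\Big(\frac x{x+y}\Big).
$$

### Proof of Lemma 1

Fix $\beta,r\in(0,1/4)$, and choose $j$ to maximize $|b_j|(1+\beta)^{-j}$. Since $b_0=1$,

$$
|b_j|\ge1,\qquad j\le\frac{\epsilon k}{\ln(1+\beta)},\qquad |b_{j+i}/b_j|\le(1+\beta)^i.
$$

Let $g_j$ have the coefficients $b_j,\dots,b_k$ of order $k-j$, and put $l=\lceil\beta k\rceil$. The $i$th coefficient of order $k-j+l$ of $(1-p)^lg_j(p)/b_j$ is zero for $i>k-j$. Otherwise it is

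$$
\frac{b_{j+i}}{b_j}\binom{k-j}i\Big/\binom{k-j+l}i.
$$

The ratio of binomial coefficients is at most $(1+\beta)^{-i}$. Taking real parts therefore gives an admissible polynomial, and so $\|g_j\|\ge\rho_{k-j+l}\ge e^{-\delta(k+l)}$.

On the other hand, $g_j(p)=\frac{(k-j)!}{k!}\partial_x^j\Phi(p,1-p)$. If $p\in[\lambda,1]$ and $|x-p|=r$, then $x/(x+1-p)$ is within $2r$ of $p$. Cauchy's estimate and Bernstein's inequality give $\|g_j\|\le r^{-j}e^{C'k\sqrt r}\|g\|$, where $C'$ depends only on $\lambda$. Thus

$$
\frac1k\ln\frac1{\|g\|}\le\delta\Big(1+\beta+\frac1k\Big)+C'\sqrt r+\frac{\epsilon\ln(1/r)}{\ln(1+\beta)}.
$$

Choose $\beta$ and $r$ small, and then $\epsilon$ small. □

### Proof of Theorem 3

(1) *The case $\lambda\ge1/4$.*

Let $T_k$ be the Chebyshev polynomial. Since $\cosh\delta_0=\frac{1+\lambda}{1-\lambda}$, the polynomial

$$
g(p)=\frac{T_k\big(\frac{1+\lambda-2p}{1-\lambda}\big)}{\cosh(k\delta_0)}
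$$

has $g(0)=1$ and $\|g\|=1/\cosh(k\delta_0)$. Its roots $x_1,\dots,x_k$ lie in $(\lambda,1)$. So $g(p)=\prod_i\big((1-p)-a_ip\big)$, with $a_i=1/x_i-1>0$. Moreover,

$$
\sum_i\frac1{x_i}=-g'(0)=\frac{k\tanh(k\delta_0)}{\sqrt\lambda}\le2k,
$$

so the mean of the $a_i$ is at most $1$. Now $|b_j|$ is the $j$th elementary symmetric mean of the $a_i$, and Maclaurin's inequality gives $|b_j|\le1$. Hence $g$ is admissible, and $\delta=\delta_0$ by Eq. (3).

(2) *Two auxiliary functions.*

On the strip $\Sigma=\{0\le\operatorname{Re}s\le\pi/2\}$, define

$$
\zeta(s)=s\cot s,\qquad H(s)=-\pi\Big(s\cot^2s-\cot s-s+\frac\pi2\Big),\qquad h=\operatorname{Re}H.
$$

The singularities at $0$ are removable, and differentiation gives $H'=-2\pi\cot s\cdot\zeta'$. Both $h$ and $\operatorname{Im}\zeta$ are bounded on $\Sigma$, because $\cot s\to\mp i$ exponentially fast as $\operatorname{Im}s\to\pm\infty$. On the two edges, for real $t$,

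$$
\begin{aligned}
s=it:&\qquad\zeta=t\coth t\ge1,&&h=-\pi^2/2;\\
s=\tfrac\pi2+it:&\qquad\zeta=t\tanh t-\tfrac{i\pi}2\tanh t,&&h=2(\operatorname{Im}\zeta)^2.
\end{aligned} \tag{11}
$$

(3) *The upper bound on $\delta$.*

Let $g$ be admissible of order $k$. Put $\gamma=\lambda/(1-\lambda)$ and $A=-\ln\|g\|/(k\gamma)$. The function

$$
u(z)=\frac1{k\gamma}\ln|\Phi(\gamma z^2,1)|-\operatorname{Re}z^2
$$

is subharmonic, and $u(z)=O(|z|^2)$ near $0$.

Since $|\Phi(\xi,1)|\le e^{k|\xi|}$, we have $u(z)\le2(\operatorname{Im}z)^2$ everywhere. For real $\xi\ge\gamma$ we have $|\Phi(\xi,1)|\le e^{k\xi}\|g\|$, so $u\le-A$ on $[1,\infty)$. By Eq. (11), the subharmonic function

$$
u(\zeta(s))-h(s)+\Big(A-\frac{\pi^2}2\Big)\Big(1-\frac2\pi\operatorname{Re}s\Big)
$$

is nonpositive on both edges of $\Sigma$. It is bounded above, so it is nonpositive throughout $\Sigma$.

Take $s=\pi/2-x$ with $x\downarrow0$. Since $\zeta$, $H$ and $H'$ vanish at $\pi/2$, the first two terms are $O(x^2)$. The third is $(A-\pi^2/2)\,2x/\pi$. Hence $A\le\pi^2/2$, and $\delta\le\pi^2\gamma/2$.

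(4) *A subharmonic function for the lower bound.*

Let $\Gamma$ be the curve $\zeta(\pi/2+it)$, $t\in\mathbb R$, and let $\mathcal D$ be the component of its complement that contains $(0,\infty)$.

The map $\zeta$ sends the boundary of the lower half of $\Sigma$ bijectively onto the union of $[0,\infty)$ and the upper half of $\Gamma$. It tends to infinity at infinity, and $\operatorname{Im}\zeta$ is bounded. By the argument principle and reflection, $\zeta$ maps the interior of $\Sigma$ conformally onto $\mathcal D\setminus[1,\infty)$.

Let $q(y)=2y^2$ for $|y|\le\pi/2$, and $q(y)=2\pi|y|-\pi^2/2$ otherwise. Define $U(\pm\zeta(s))=h(s)$ for $s\in\Sigma$, and $U(x+iy)=q(y)$ at all other points. By Eq. (11), $U$ is well defined and continuous. It is even in $x$ and in $y$. In $\mathcal D\setminus[1,\infty)$,

$$
U_x-iU_y=H'/\zeta'=-2\pi\cot s.
$$

This identity has two consequences.

- Since $\operatorname{Re}\cot s>0$ inside $\Sigma$, $U$ is nonincreasing in $|x|$. In particular, $U(x+iy)\le q(y)$.
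- On $\Gamma$, the right side equals $-4iy$, which matches the gradient of $q$. So $U$ is $C^1$ across $\pm\Gamma$, with nonnegative Laplacian on each side. It is therefore subharmonic off the slits $\pm[1,\infty)$.

By the minimum principle, $h\ge-\pi^2/2$. Thus $U$ takes its global minimum on the slits, and the sub-mean inequality holds there too. So $U$ is subharmonic on $\mathbb C$.

Put $\theta_0=2\arcsin\sqrt\lambda=2Y/\pi$ and $a=\theta_0\tanh Y/(2\pi)$. The function

$$
a\max_{m\in\mathbb Z}U\big((\theta-2\pi m)/\theta_0\big)
$$

is continuous and subharmonic in $\theta$, since the maximum is attained at a nearest multiple of $2\pi$. It is also even and $2\pi$-periodic. It therefore defines a continuous subharmonic function $v(z)$ of $z=\sin^2(\theta/2)$. With $\delta_1=\frac Y2\tanh Y$,

$$
v(0)=0,\qquad v=-\delta_1\text{ on }[\lambda,1],\qquad v(z)\le\ln(|z|+|1-z|).
$$

For the last inequality, put $y=|\operatorname{Im}\theta|$. Then $|z|+|1-z|=\cosh y$ and $v\le a\,q(y/\theta_0)$. The derivative of $a\,q(y/\theta_0)$ is $\min\{y/Y,1\}\tanh Y\le\tanh y$, so $a\,q(y/\theta_0)\le\ln\cosh y$.

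The same derivative bound gives $v(z)\le\tanh Y\cdot\ln|z|+O(1)$ at infinity. So we can fix $r>1$ with $v\le\ln r$ on $|z|=r$.

(5) *The lower bound on $\delta$.*

We use the following case of Siciak's theorem on weighted extremal functions [11]. Let $v$ be continuous and subharmonic on $\mathbb C$, with $v\le\ln(1+|z|)+O(1)$. For every closed disc, every point $z_0$ in it, and every $\epsilon>0$, there are $k\ge1$ and a polynomial $g$ of degree at most $k$ such that $|g|\le e^{kv}$ on the disc and $|g(z_0)|\ge e^{k(v(z_0)-\epsilon)}$.

Apply this to the disc $|z|\le r$ and $z_0=0$. By taking powers of $g$, we may assume that $k$ is arbitrarily large. Outside the disc, the maximum principle gives $|g(z)|\le|z|^k$. Thus $|g(z)|\le(|z|+|1-z|)^k$ everywhere, and so $|\Phi(\xi,1)|\le(1+|\xi|)^k$. Cauchy's estimate yields

$$
|b_j|\le\binom kj^{-1}\inf_{x>0}\frac{(1+x)^k}{x^j}\le k+1.
$$

For large $k$, the polynomial $g/g(0)$ has coefficients of modulus at most $e^{2\epsilon k}$ and norm at most $e^{-(\delta_1-\epsilon)k}$. Given $\eta>0$, Lemma 1 applies for all sufficiently small $\epsilon$ and gives $\delta+\eta\ge\delta_1-\epsilon$. Hence $\delta\ge\delta_1$.

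Both bounds on $\delta$ are $(1+o(1))\pi^2\lambda/2$ as $\lambda\to0$, which completes the proof. □
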